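# Safe last-layer learning for predictive control under plant–model mismatch: thresholds for finite, subexponential and polynomial exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based model predictive control (MPC) often freezes the hidden layers of a recurrent neural network and adapts only the linear output layer. Its safety and performance guarantees typically assume that some output layer reproduces the plant exactly. We assume only that the plant output stays within a known distance $\rho$ of an unknown linear readout of the $d$-dimensional hidden state. We also assume known continuous hidden dynamics, a bounded prior set, sub-Gaussian noise, a safe terminal set, Lipschitz costs and globally solved MPC problems.

For every margin $\epsilon>3\rho$ we construct a reset-free controller that, with high probability, is always safe and explores for a bounded total number of steps. At all other steps its plan is near-optimal among the plans that have margin $\epsilon$ and are connected to a certified plan.

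We then bound the exploration that any controller needs in the worst case over networks, with the horizon, the confidence level, and the noise and prior scales relative to $\epsilon$ held fixed. It is infinite if $\rho\le\epsilon<3\rho$. If $\epsilon/\rho$ stays above a constant larger than 3, it is subexponential in $d$ if and only if $\rho/\epsilon\to0$, and polynomial in $d$ if and only if $\rho=O(\epsilon/\sqrt d)$.

## 1 Introduction

A recurrent neural network (RNN) trained offline is a convenient prediction model for MPC, and updating only its last layer keeps online adaptation cheap. Boca de Giuli et al. (2026) built a goal-oriented safe active learning scheme on this idea. They established recursive feasibility, safety, finite exploration and close-to-optimal plans when the plant output is exactly a linear function of the frozen hidden state.

A physical plant does not meet this condition, and the resulting error need not stay small. Take $d=1$, and let the loop dwell at a small state $x=a$ where the model error equals $\rho$. The Bayesian estimate converges to $\theta^\star+\rho/a$, while its confidence width tends to zero. The prediction at $x=1$ is then wrong by $\rho/a$, so adding a fixed multiple of $\rho$ to the confidence bounds does not repair them. This paper asks how accurate frozen features must be for safe learning to be possible, and for it to be affordable.

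### 1.1 Related work

Safe exploration with confidence bounds was developed by Sui et al. (2015) and extended to MPC by Prajapat et al. (2025a,b). Last-layer versions appear in Lew et al. (2022) and Boca de Giuli et al. (2026). These analyses assume that the model class contains the plant. Yang et al. (2026) note that safety survives misspecification if the model remains pessimistic. Robust adaptive MPC (Lorenzen et al., 2019) handles bounded errors, but does not bound the exploration needed to approach an omniscient controller.

Mismatch is better understood without safety constraints. Worst-case identification to within a constant multiple of the error bound needs exponentially long experiments (Dahleh et al., 1993; Poolla and Tikku, 1994). Szita and Szepesvári (2011) found a similar barrier for linear predictors that may abstain. In linear bandits, accuracy of order $\rho\sqrt d$ is cheap, while accuracy $\epsilon$ can require $\exp(\Omega(d\rho^2/\epsilon^2))$ queries (Du et al., 2020; Lattimore et al., 2020).

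For freely chosen noiseless queries, intermediate accuracies follow from the tensor-power approximation of convex bodies by Barvinok (2014). A safe controller cannot choose its queries freely. It sees noisy outputs, only at states that it has already certified, and it may never see a state twice. We know of no earlier result attaining the trade-off under these restrictions.

We borrow several ideas:

- tensor powers from Barvinok (2014) and Alon (2009);
- instruments in parameter bounding from Hakvoort and Van den Hof (1995);
- uncertainty weighting from He et al. (2022);
- discarding uninformative data from Zhang et al. (2023), whose bandit algorithm tolerates $\rho$ of order $\epsilon/\sqrt d$ up to logarithms.

Our lower bounds adapt the construction of Lattimore et al. (2020) and use the vectors of DeVore (2007). Saligrama (2026) studies related information barriers for safe controllers.

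### 1.2 Main contribution

Under Assumptions 1–3 below, we prove the following.

1. *A mismatch-robust last layer.* We define nested convex confidence sets by testing the residuals against polynomial instruments. Along any trajectory, their width reaches $\epsilon-\rho$ only a bounded number of times, provided that $\epsilon>3\rho$ (Lemmas 1 and 2).
2. *Safe goal-oriented control.* The resulting MPC is recursively feasible and safe with high probability. It has an explicit lifetime bound on exploration and is otherwise near-optimal against the connected benchmark of Section 2 (Theorem 1).
3. *Three worst-case thresholds.* The factor 3 cannot be lowered, and the conditions for subexponential and polynomial exploration are both necessary and sufficient (Theorem 2, Corollary 1). Between the thresholds, our bounds on the exponent differ by a logarithmic factor.

### 1.3 Paper outline

Section 2 states the problem, Section 3 constructs the estimator, and Section 4 presents the controller. Section 5 gives the thresholds and Section 6 concludes. Proofs are in the Appendix.

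### 1.4 Notation

Norms are Euclidean, and $\|z\|_W^2=z^\top Wz$. We write $\psi_j(x)=x^{\otimes j}$, so that $\psi_j(x)^\top\psi_j(v)=(x^\top v)^j$. For the state set $\mathcal X\subset\mathbb R^d$, let
$$m_j=\dim\operatorname{span}\psi_j(\mathcal X)\le\binom{d+j-1}{j}.$$
We assume $\mathcal X\ne\{0\}$, so $m_j\ge1$. The notation $\tilde O$ hides logarithmic factors, and $\inf\emptyset=+\infty$.

## 2 Problem statement

The network state, the plant output and the measurement obey
$$x_{k+1}=\phi(x_k,u_k),\qquad y_k=\theta^{\star\top}x_k+r_k,\qquad \tilde y_k=y_k+\eta_k. \tag{1}$$
The map $\phi:\mathcal X\times\mathcal U\to\mathcal X$ is known and continuous. The sets $\mathcal X$ and $\mathcal U$ are compact, and $\|x\|\le1$ on $\mathcal X$. The state $x_k$ is computed by the controller and need not be a state of the plant. Safety means $y_k\in[y_{\min},y_{\max}]$ for all $k\ge1$.

**Assumption 1.** The parameter $\theta^\star$ lies in a known compact convex set $\Theta_0$, and $|r_k|\le\rho$ for a known $\rho$. For some filtration $(\mathcal F_k)$, the state $x_k$ is $\mathcal F_{k-1}$-measurable and $\tilde y_k,\eta_k$ are $\mathcal F_k$-measurable. Given $\mathcal F_{k-1}$, the noise $\eta_k$ is $\sigma$-sub-Gaussian, with $\sigma$ known.

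Nothing else is required of $r_k$. It may represent missing nonlinearities, unmodelled plant states, errors in the recurrent weights or bounded disturbances.

**Assumption 2.** There are a known closed set $\mathbb X\ni x_1$ and a feedback $u_f:\mathbb X\to\mathcal U$ with $\phi(x,u_f(x))\in\mathbb X$ for all $x\in\mathbb X$. Moreover, $\theta^\top x\in[y_{\min}+\rho,y_{\max}-\rho]$ for all $x\in\mathbb X$ and $\theta\in\Theta_0$.

**Assumption 3.** The costs $\mathcal L_k(y,u)$ are continuous and $L$-Lipschitz in $y$. At time $k$ the controller knows $\mathcal L_k,\dots,\mathcal L_{k+H-1}$, where $H$ is the prediction horizon.

A *plan* at time $k$ is a sequence $u\in\mathcal U^H$ whose predicted states $x_{1|k},\dots,x_{H|k}$ end in $\mathbb X$. Its nominal cost is
$$J_k(u)=\sum_{h=0}^{H-1}\mathcal L_{k+h}(\theta^{\star\top}x_{h+1|k},u_h).$$
This differs from the cost on the plant by at most $LH\rho$. At each time, a controller selects a plan and applies its first input.

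Let $\mathcal P(x_k;\mathcal S)$ be the set of plans whose predicted states all lie in $\mathcal S$. Fix a margin $\epsilon>0$, and set
$$\mathcal X^\star=\{x\in\mathcal X:\ y_{\min}+\epsilon\le\theta^{\star\top}x\le y_{\max}-\epsilon\}.$$
For a set $\mathcal S$ of states known to be safe, the benchmark $\mathcal P^\star(x_k;\mathcal S)$ is the union of the connected components of $\mathcal P(x_k;\mathcal S\cup\mathcal X^\star)$ that meet $\mathcal P(x_k;\mathcal S)$. It grows with $\mathcal S$. The selected plan $u$ is *near-optimal relative to $\mathcal S$* if
$$J_k(u)\le\inf_{u'\in\mathcal P^\star(x_k;\mathcal S)}J_k(u')+\xi,\qquad \xi=LH\epsilon. \tag{2}$$

The restriction to connected components follows Prajapat et al. (2025b). It is not in the statement of Boca de Giuli et al. (2026), but their proof uses a similar property when it selects a plan arbitrarily close to the pessimistic set.

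The objective is to remain safe while violating (2) at as few time steps as possible.

## 3 Mismatch-robust learning of the last layer

### 3.1 Confidence sets with polynomial instruments

Suppose that $\epsilon>3\rho$. Fix $\delta\in(0,1)$ and an integer order $\ell\ge1$, and put
$$s=\epsilon-\rho,\qquad A=\max\{1,\operatorname{diam}(\Theta_0)/s\},\qquad \lambda=A^{-(4\ell-2)}.$$
After $t$ samples have been stored, the estimator holds a set $\Theta_t$ and the functions
$$\operatorname{lb}_t(x)=\min_{\theta\in\Theta_t}\theta^\top x,\qquad \operatorname{ub}_t(x)=\max_{\theta\in\Theta_t}\theta^\top x,\qquad w_t=\operatorname{ub}_t-\operatorname{lb}_t.$$

The measurement at time $k$ is discarded if $w_t(x_k)<s$. Otherwise it is rescaled and stored:
$$\omega=s/w_t(x_k)\le1,\qquad z_{t+1}=\omega x_k,\qquad \zeta_{t+1}=\omega\tilde y_k. \tag{3}$$
For $t\ge1$, define
$$W_t=\lambda I+\sum_{i\le t}\psi_{2\ell-1}(z_i)\psi_{2\ell-1}(z_i)^\top,\qquad \beta_t^2=2\log\frac1\delta+\log\det\frac{W_t}{\lambda}.$$
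The set $\Theta_t$ consists of those $\theta\in\Theta_{t-1}$ for which some $a\in[-\rho,\rho]^t$ satisfies
$$\Big\|\sum_{i\le t}\psi_{2\ell-1}(z_i)\,(\zeta_i-\theta^\top z_i-a_i)\Big\|_{W_t^{-1}}\le\sigma\beta_t. \tag{4}$$
These sets are compact, convex and nested. If one becomes empty, storing stops.

**Lemma 1.** *Under Assumption 1, with probability at least $1-\delta$, $\theta^\star\in\Theta_t$ for all $t$.*

Tensors need not be formed. If $e$ is the vector of residuals in (4), the squared norm equals $e^\top\Gamma(\Gamma+\lambda I)^{-1}e$, where $\Gamma_{ij}=(z_i^\top z_j)^{2\ell-1}$. For an ellipsoidal $\Theta_0$, evaluating $\operatorname{lb}_t$ or $\operatorname{ub}_t$ is therefore a second-order cone program of size polynomial in $t$ and $d$.

### 3.2 Number of informative samples

The instruments control the $2\ell$-th powers of the prediction errors rather than their squares. As a result, the dimension $m_\ell$ amplifies the mismatch only through its $2\ell$-th root.

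**Lemma 2.** *Let $\ell$ and a real number $g\ge3$ satisfy*
$$2g\,m_\ell\,(2\rho/s)^{2\ell}\le1. \tag{5}$$
*Let $n^\star$ be the largest integer $n$ such that*
$$n\le9g\,m_\ell A^{2\ell/(g-1)}\,b_n,\qquad b_n=1+\frac{16\ell^2\sigma^2}{s^2}\Big(2\log\frac1\delta+m_{2\ell-1}\log\big(1+nA^{4\ell-2}\big)\Big). \tag{6}$$
*For every sequence of states and measurements, at most $n^\star$ samples are stored.*

The integer $n^\star$ exists because $b_n$ grows at most logarithmically. Since $s>2\rho$ and $m_\ell$ is bounded by a polynomial in $\ell$, condition (5) holds with $g=2\ell+1$ for all large $\ell$.

## 4 Goal-oriented safe active learning under mismatch

### 4.1 Pessimistic and optimistic control problems

Define the certified and optimistic state sets
$$\mathcal X_t^{\rm p}=\{x\in\mathcal X:\operatorname{lb}_t(x)\ge y_{\min}+\rho,\ \operatorname{ub}_t(x)\le y_{\max}-\rho\},$$
$$\mathcal X_t^{\rm o}=\mathcal X_t^{\rm p}\cup\{x\in\mathcal X:\operatorname{lb}_t(x)\le y_{\max}-\epsilon,\ \operatorname{ub}_t(x)\ge y_{\min}+\epsilon\}.$$
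With $I_h=[\operatorname{lb}_t(x_{h+1|k}),\operatorname{ub}_t(x_{h+1|k})]$, the pessimistic and optimistic problems are
$$J_k^{\rm p}=\min_{u\in\mathcal P(x_k;\mathcal X_t^{\rm p})}\sum_{h=0}^{H-1}\max_{y\in I_h}\mathcal L_{k+h}(y,u_h),\qquad J_k^{\rm o}=\min_{u\in\mathcal P(x_k;\mathcal X_t^{\rm o})}\sum_{h=0}^{H-1}\min_{y\in I_h}\mathcal L_{k+h}(y,u_h). \tag{7}$$
A plan in $\mathcal P(x_k;\mathcal X_t^{\rm p})$ is called *certified*. It is *informative* if $w_t(x_{h|k})\ge s$ for some $h\in\{1,\dots,H\}$.

### 4.2 Algorithm description

The switching logic is adapted from Boca de Giuli et al. (2026). We assume that (7) and the search in Step 3 are solved globally, with ties broken measurably.

**Algorithm 1.** At each time $k$:

1. Measure $\tilde y_k$ and update the estimator by (3)–(4).
2. If an exploration phase has inputs left, apply the next one and go to time $k+1$. Otherwise solve (7).
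3. *Exploration.* If $J_k^{\rm p}-J_k^{\rm o}>\xi$ and an informative certified plan exists, choose one, for example the one with least pessimistic cost. Let $h^\star$ be the first index with $w_t(x_{h^\star|k})\ge s$. Start a phase consisting of the first $h^\star$ inputs of this plan, and apply the first.
4. *Goal reaching.* Otherwise, apply the first input of the pessimistic minimiser.

During a phase, the selected plan is the remainder of the exploring plan, completed by $u_f$. If $\Theta_t$ becomes empty, the controller finishes its last plan and then uses $u_f$.

### 4.3 Theoretical guarantees

**Theorem 1.** *Let Assumptions 1–3 hold, let $\epsilon>3\rho$, and choose $\ell,g$ satisfying (5). With probability at least $1-\delta$, Algorithm 1 has the following properties.*

1. *Recursive feasibility: both problems in (7) are feasible whenever they are solved.*
2. *Safety: $y_k\in[y_{\min},y_{\max}]$ for all $k$.*
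3. *Finite exploration: all exploration phases together last at most $Hn^\star$ steps.*
4. *Near-optimality: at every goal-reaching step, (2) holds relative to $\mathcal X_t^{\rm p}$, and hence also relative to $\mathbb X$.*

Two special cases are useful.

*Small mismatch.* Take $\ell=1$ and $g=3+2\log A$. If $\epsilon-\rho\ge2\rho\sqrt{2gd}$, then $n^\star=\tilde O(d+d^2\sigma^2/\epsilon^2)$. This is the order given by the usual confidence-ellipsoid argument when $\rho=0$.

*Structured features.* Let $x$ consist of suitably scaled monomials, namely all those of degree at most $D$ in $q$ variables. Then $m_j\le\binom{jD+q}{q}\le j^qd$. For fixed $q$ and $A$, the choice $\ell=O(\log d)$, $g=2\ell+1$ gives the same order of $n^\star$ for every $\rho\le\epsilon/5$.

## 5 Thresholds for safe learning

Fix constants $\delta\in(0,1/8]$, $\bar H\ge2$, $\bar B\ge28$ and $\bar\sigma\ge0$. Consider all problems that satisfy Assumptions 1–3 with state dimension $d$ and
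$$\epsilon/\rho=\kappa,\qquad H\le\bar H,\qquad \operatorname{diam}\Theta_0\le\bar B\epsilon,\qquad \sigma\le\bar\sigma\epsilon.$$

A possibly randomised controller has *exploration cost at most $T$* if, for every admissible $\theta^\star$, mismatch, noise and cost sequence, the following holds with probability at least $1-\delta$. It is always safe, and at most $T$ time steps violate (2) relative to $\mathbb X$.

Let $T^\star(d,\kappa)$ be the smallest cost attainable on every such problem. The controller may be tailored to the network. Write
$$K=\sqrt d/\kappa=\rho\sqrt d/\epsilon.$$

**Theorem 2.**

1. *If $d\ge2$ and $1\le\kappa<3$, then $T^\star(d,\kappa)=\infty$.*
2. *For each $\kappa_0>3$ there is a constant $C$, depending only on $\kappa_0$ and the fixed constants, such that for all $d\ge4$ and $\kappa\ge\kappa_0$,*
$$\max\Big\{\frac{e^{K^2/32}}{64},\ \frac{(\sqrt d/2)^{K/16}}{256\,\kappa}\Big\}-1\ \le\ T^\star(d,\kappa)\ \le\ \exp\big(C(K^2\log\kappa+\log d)\big). \tag{8}$$

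*Algorithm 1 attains the upper bound. The lower bounds in (8) hold without noise, for the network $x_{k+1}=u_k$ with a convex input set, in each of two situations:*

- *(a) the cost is the fixed function $-y$;*
- *(b) the cost tracks a time-varying input reference, and the actual plant has $\theta^\star=0$ and no mismatch.*

In situation (b), every requested input is in fact safe and the cost does not involve the unknown output. Exploration is forced solely by the need to remain safe in case mismatch is present.

**Corollary 1.** *Let $\kappa_d\ge\kappa_0>3$ for all $d$. Then:*

- *$T^\star(d,\kappa_d)=e^{o(d)}$ if and only if $\kappa_d\to\infty$;*
- *$T^\star(d,\kappa_d)=d^{O(1)}$ if and only if $\rho/\epsilon=O(d^{-1/2})$.*

The polynomial threshold has no logarithmic slack: every bounded value of $\rho\sqrt d/\epsilon$ is affordable, and no unbounded one is. In the worst case, widening a frozen network improves the margin attainable with polynomial exploration only if its approximation error falls faster than $d^{-1/2}$. Particular networks can do better, as the structured example in Section 4.3 shows.

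## 6 Conclusion

Safe last-layer learning does not require exact features. Under Assumptions 1–3, any margin above three times the mismatch suffices for finite exploration against the connected benchmark. In the worst case, polynomial exploration requires and needs only a margin of order $\rho\sqrt d$.

Some questions remain open. The case $\epsilon=3\rho$ is not settled. The exponents in (8) differ by a factor $O(\log\kappa)$, apart from an additive $O(\log d)$. Any family of nearly orthogonal vectors yields a lower bound by Appendix A.4, so reducing the order of the upper exponent would also sharpen the bound of Alon (2009) on such families. Finally, as in Boca de Giuli et al. (2026), near-optimality concerns the finite-horizon plans and presumes global solutions of nonconvex MPC problems.

## Appendix

### A.1 Proof of Lemma 1

We use Theorem 1 of Abbasi-Yadkori et al. (2011). It states that, for predictable vectors $X_k$, conditionally $\sigma$-sub-Gaussian scalars $\eta'_k$ and $\bar V_k=\lambda I+\sum_{i\le k}X_iX_i^\top$, with probability at least $1-\delta$,
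$$\Big\|\sum_{i\le k}X_i\eta'_i\Big\|_{\bar V_k^{-1}}^2\le\sigma^2\Big(2\log\frac1\delta+\log\det\frac{\bar V_k}{\lambda}\Big)\quad\text{for all }k.$$

The decision to store at time $k$ and the weight $\omega_k$ in (3) are $\mathcal F_{k-1}$-measurable. At storing times, take $X_k=\psi_{2\ell-1}(\omega_kx_k)$ and $\eta'_k=\omega_k\eta_k$. At other times, take $X_k=0$ and $\eta'_k=\eta_k$. Since $\omega_k\le1$, the hypotheses hold.

If sample $i$ was stored at time $k$, put $a_i=\omega_kr_k\in[-\rho,\rho]$. Then $\zeta_i-\theta^{\star\top}z_i-a_i=\eta'_k$, so $\theta^\star$ satisfies (4) for all $t$. ∎

### A.2 Proof of Lemma 2

We use the following consequence of the inequality between arithmetic and geometric means. If $n$ vectors $X_i$ of norm at most one lie in a subspace of dimension $m$, then
$$\log\det\Big(I+\mu^{-1}\sum_iX_iX_i^\top\Big)\le m\log\Big(1+\frac{n}{\mu m}\Big). \tag{9}$$

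Suppose that $n\ge1$ samples have been stored. Write $b=b_n$, $\alpha=2\rho/s$ and $G=gm_\ell$. By (9),
$$1+16\ell^2\sigma^2\beta_t^2/s^2\le b\qquad\text{for }1\le t\le n.$$

*Step 1: a bound on high powers of the error.* Let $0\le t<n$ and $\theta,\theta'\in\Theta_t$. Put
$$v=\frac{\theta-\theta'}{s},\qquad e_i=v^\top z_i,\qquad S=\sum_{i\le t}e_i^{2\ell}.$$
We claim that
$$S\le b+t/G. \tag{10}$$
This is trivial for $t=0$, so let $t\ge1$.

We have $\|v\|\le A$. The width is even and positively homogeneous, so (3) gives $w_{i-1}(z_i)=s$. Since the sets are nested, $|e_i|\le1$ for $i\le t$. Consequently,
$$\|\psi_{2\ell-1}(v)\|_{W_t}^2=\lambda\|v\|^{4\ell-2}+\sum_{i\le t}e_i^{4\ell-2}\le1+S.$$

Let $a,a'$ be slack vectors for $\theta,\theta'$ in (4). The triangle inequality gives
$$\Big\|\sum_{i\le t}\psi_{2\ell-1}(z_i)\,(se_i+a_i-a'_i)\Big\|_{W_t^{-1}}\le2\sigma\beta_t.$$
Take the inner product of this sum with $\psi_{2\ell-1}(v)$, apply Cauchy–Schwarz, and use $|a_i-a'_i|\le2\rho$. This yields
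$$S\le\alpha\sum_{i\le t}|e_i|^{2\ell-1}+\frac{2\sigma\beta_t}{s}\sqrt{1+S}.$$
By Young's inequality, $\alpha|e|^{2\ell-1}\le\frac{1}{2\ell}\alpha^{2\ell}+\frac{2\ell-1}{2\ell}e^{2\ell}$. Therefore
$$S\le t\alpha^{2\ell}+\frac{4\ell\sigma\beta_t}{s}\sqrt{1+S}\le t\alpha^{2\ell}+\frac{1+S}{2}+\frac{8\ell^2\sigma^2\beta_t^2}{s^2}.$$
Thus $S\le2t\alpha^{2\ell}+b$. Condition (5) says $2\alpha^{2\ell}\le1/G$, which proves (10).

*Step 2: each stored sample has large leverage in degree $\ell$.* Define
$$V_t=bA^{-2\ell}I+\sum_{i\le t}\psi_\ell(z_i)\psi_\ell(z_i)^\top,\qquad \gamma_t=\|\psi_\ell(z_{t+1})\|_{V_t^{-1}}^2.$$
Since $w_t(z_{t+1})=s$, we can choose $\theta,\theta'\in\Theta_t$ with $v^\top z_{t+1}=1$. Cauchy–Schwarz and (10) give
$$1=\big(\psi_\ell(v)^\top\psi_\ell(z_{t+1})\big)^2\le\|\psi_\ell(v)\|_{V_t}^2\,\gamma_t\le(b+S)\gamma_t\le(2b+t/G)\gamma_t.$$
As $b\ge1$, it follows that
$$\log(1+\gamma_t)\ge\frac{\gamma_t}{1+\gamma_t}\ge\frac{G}{3bG+t}.$$

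*Step 3: comparison of determinants.* Put $R=n/(3bG)$. The matrix determinant lemma and comparison with an integral give
$$\log\frac{\det V_n}{\det V_0}=\sum_{t=0}^{n-1}\log(1+\gamma_t)\ge G\log(1+R).$$
By (9), the left side is at most
$$m_\ell\log\big(1+3gA^{2\ell}R\big)\le m_\ell\log\big(3gA^{2\ell}\big)+m_\ell\log(1+R).$$
Hence $(1+R)^{g-1}\le3gA^{2\ell}$. Since $(3g)^{1/(g-1)}\le3$ for $g\ge3$, we obtain $R\le3A^{2\ell/(g-1)}$. This is (6), so $n\le n^\star$. ∎

### A.3 Proof of Theorem 1

We work on the event of Lemma 1.

*(1) Recursive feasibility.* Assumption 2 and nesting give $\mathbb X\subseteq\mathcal X_t^{\rm p}\subseteq\mathcal X_{t+1}^{\rm p}$. At $k=1$, the feedback $u_f$ generates a certified plan. Shifting a certified plan and appending $u_f$ gives a certified plan at the next time. Every certified plan is also feasible for the optimistic problem. The minima are attained by compactness and continuity.

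*(2) Safety.* Every visited state is certified. Hence $\theta^{\star\top}x_k\in[y_{\min}+\rho,y_{\max}-\rho]$, and $|r_k|\le\rho$ gives the claim.

*(3) Finite exploration.* Consider a phase starting at time $k$. If nothing is stored at times $k+1,\dots,k+h^\star-1$, the width at $x_{k+h^\star}$ is still at least $s$, and that measurement is stored. Each phase therefore stores a sample in $(k,k+h^\star]$. These intervals are disjoint and $h^\star\le H$, so Lemma 2 gives the bound.

*(4) Near-optimality.* Let $u^{\rm p}$ be the pessimistic minimiser, so that $J_k(u^{\rm p})\le J_k^{\rm p}$. Let $u'\in\mathcal P^\star(x_k;\mathcal X_t^{\rm p})$.

Suppose first that $J_k^{\rm p}-J_k^{\rm o}\le\xi$. Since $\mathcal X_t^{\rm p}\cup\mathcal X^\star\subseteq\mathcal X_t^{\rm o}$, we have $J_k^{\rm o}\le J_k(u')$, and (2) follows.

Otherwise, no certified plan is informative. Because $s=\epsilon-\rho$,
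$$x\in\mathcal X^\star\ \text{ and }\ w_t(x)\le s\quad\Longrightarrow\quad x\in\mathcal X_t^{\rm p}. \tag{11}$$
Let $\mathcal C$ be the connected component of $\mathcal P(x_k;\mathcal X_t^{\rm p}\cup\mathcal X^\star)$ containing $u'$. The function $\Phi(u)=\max_hw_t(x_{h|k})$ is continuous. The component contains a certified plan, at which $\Phi<s$.

If $\Phi(u')\ge s$, connectedness gives a plan in $\mathcal C$ with $\Phi=s$. By (11), that plan is certified and informative, which is a contradiction. So $\Phi(u')<s$, and $u'$ is certified by (11). Assumption 3 now gives $J_k^{\rm p}\le J_k(u')+LHs$, which implies (2). ∎

### A.4 Proof of Theorem 2

**Upper bound.** By Theorem 1, $T^\star\le\bar Hn^\star$. Take $g=2\ell+1$, so that $A^{2\ell/(g-1)}=A$. Since $s\ge2\epsilon/3$, both $A$ and $\sigma/s$ are bounded by constants.

Inserting $\log(1+nA^{4\ell-2})\le4\ell\log A+\sqrt n$ in (6) shows that $n^\star$ is bounded by a fixed polynomial in $\ell$, $m_\ell$ and $m_{2\ell-1}$. Condition (5) reads
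$$\Big(\frac{\kappa-1}{2}\Big)^{2\ell}\ge2(2\ell+1)m_\ell.$$

If $\kappa\ge13$, take $\ell=\lceil160K^2\rceil$. We have $2(2\ell+1)\le6^\ell$ and $m_\ell\le(e(1+d/\ell))^\ell$. Thus (5) follows from
$$24e\,(1+d/\ell)\le66\,(1+\kappa^2/160)\le(\kappa-1)^2.$$
Both $m_\ell$ and $m_{2\ell-1}$ are at most $(e(1+d/\ell))^{2\ell}$. Since $d/\ell\le\min\{d,\kappa^2\}$ and $\ell\le d+1$, we get $\log n^\star=O(K^2\log\kappa+\log d)$.

If $\kappa_0\le\kappa<13$, choose an integer $c\ge1$ such that $((\kappa_0-1)/2)^{2c}\ge6ec(1+c)$, and take $\ell=cd$. Then $m_\ell\le(e(1+c))^d$ and $2(2\ell+1)\le(6c)^d$, so (5) holds. Also $m_{2\ell-1}\le(e(1+2c))^d$. Hence $\log n^\star=O(d)=O(K^2)$.

**Common setting for the lower bounds.** Take
$$x_{k+1}=u_k,\quad \mathcal X=\mathcal U,\quad x_1=0,\quad \mathbb X=\{0\},\quad H=2,\quad L=1,\quad \sigma=0.$$
Let $\Theta_0$ be the ball of radius $14\epsilon$ about the origin. Plans have the form $(u,0)$, so (2) concerns only the applied input, with $\xi=2\epsilon$. In each example $\mathcal U$ is connected and $\mathcal X^\star=\mathcal X$, so the benchmark contains all plans. When comparing two plants, we give the controller the same random seed. The two runs then agree until their outputs first differ.

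**Proof of part 1.** We use two coordinates. Let $\mathcal U$ be the polygonal path from $(0,0)$ through $(\frac12,0)$ to $(\frac12,\frac12)$. Take the constraint $|y|\le4\epsilon$ and the cost $y$.

The actual plant has $\theta^\star=(6\epsilon,-12\epsilon)$ and $r=2\rho x^{(1)}$. Its nominal output lies in $[-3\epsilon,3\epsilon]$, and the best nominal cost is $-3\epsilon$. Put
$$\theta'=(6\epsilon+4\rho,\,0),\qquad \mathcal S=\{x\in\mathcal U:\theta'^\top x+\rho\le4\epsilon\}.$$
Since $\epsilon<3\rho$, every point of $\mathcal S$ has $x^{(1)}<\frac12$. So $\mathcal S$ lies in the first segment of the path.

A second admissible plant has parameter $\theta'$, with $r=-2\rho x^{(1)}$ on $\mathcal S$ and $r=\rho$ elsewhere. The two plants have the same output on $\mathcal S$, and the second violates the constraint at every state outside $\mathcal S$.

A safe controller therefore stays in $\mathcal S$ forever with probability at least $1-\delta$, on either plant. On $\mathcal S$, the nominal cost of the actual plant is at least $0>-3\epsilon+\xi$. Thus (2) fails at every step with probability at least $1-\delta>\delta$.

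**A reduction for part 2.** Let $\mathcal U\ni0$ be a compact convex subset of the unit ball. Say that $x$ *detects* a unit vector $v$ if $|v^\top x|>1/(4\kappa)$. Suppose that a random unit vector $v\in\mathcal U$ satisfies
$$\mathbb P(x\text{ detects }v)\le\pi\qquad\text{for every }x\in\mathcal U.$$
We show that, in both situations, the exploration cost is at least $N/2$, where $N=\lfloor1/(16\pi)\rfloor$. We may assume $N\ge1$.

Let $P_v$ be the plant with parameter $4\epsilon v$ whose output is $4\epsilon v^\top x$ if $x$ detects $v$, and zero otherwise. Its mismatch is at most $4\epsilon/(4\kappa)=\rho$. Let $P_0$ be the plant with zero parameter and zero output.

*Situation (a).* Take $|y|\le5\epsilon$, the cost $-y$, and the plant $P_v$. An input satisfying (2) has $v^\top u\ge\frac12$, so it detects $v$. Until a detection occurs, the run agrees with the run on $P_0$, which is independent of $v$. Hence all of the first $N$ steps violate (2) with probability at least $1-N\pi>\delta$. By averaging, this also holds for some fixed $v$.

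*Situation (b).* Take $|y|\le\epsilon$ and the plant $P_0$. Draw independent copies $v_1,v_2,\dots$ of $v$, and set
$$\mathcal L_{2j-1}=8\kappa\epsilon\,\|u\|,\qquad \mathcal L_{2j}=8\kappa\epsilon\,\|u-v_j\|.$$
Call $j$ *good* if (2) holds at both times $2j-1$ and $2j$. In that case
$$\|x_{2j}\|\le\frac1{4\kappa},\qquad \|x_{2j+1}-v_j\|\le\frac1{4\kappa}.$$

The vector $v_j$ is first revealed at time $2j-1$, so it is independent of $x_1,\dots,x_{2j-1}$. For $j\le N$, one of these states detects $v_j$ with probability at most $2N\pi\le\frac18$.

Suppose that none of them does and that $j$ is good. Then $x_{2j}$ does not detect $v_j$ either, and the run on $P_{v_j}$ reaches the same state $x_{2j+1}$. Its output there is at least $3\epsilon$, which is unsafe. For each fixed cost sequence, safety on $P_{v_j}$ bounds the probability of this event by $\delta$.

Thus $\mathbb P(j\text{ is good})\le\delta+\frac18\le\frac14$. By Markov's inequality, more than $N/2$ of the first $N$ indices fail to be good with probability at least $\frac12>\delta$. By averaging, the same holds for some deterministic cost sequence.

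In both situations the exploration cost is therefore at least $1/(32\pi)-1$.

**The first lower bound in (8).** Let $\mathcal U$ be the unit ball, and let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Hoeffding's inequality gives $\pi=2e^{-K^2/32}$.

**The second lower bound in (8).** Suppose that $c_1,\dots,c_M$ are unit vectors with $|c_i^\top c_j|\le1/(8\kappa)$ for $i\ne j$. Let $\mathcal U=\operatorname{conv}\{0,c_1,\dots,c_M\}$, and let $v$ be uniform on the $c_i$.

Any $x\in\mathcal U$ has the form $\sum_i\mu_ic_i$ with $\mu_i\ge0$ and $\sum_i\mu_i\le1$. Then $|c_i^\top x|\le\mu_i+1/(8\kappa)$, so detecting $c_i$ requires $\mu_i>1/(8\kappa)$. We can therefore take $\pi=8\kappa/M$.

To construct the vectors, choose a prime $q\in[\sqrt d/2,\sqrt d]$ by Bertrand's postulate, and put $D=\lfloor q/(8\kappa)\rfloor<q$. Following DeVore (2007), assign to each polynomial over $\mathbb F_q$ of degree at most $D$ the indicator of its graph, divided by $\sqrt q$. These are unit vectors in $\mathbb R^{q^2}\subseteq\mathbb R^d$.

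Distinct polynomials agree at no more than $D$ points, so the inner products lie in $[0,1/(8\kappa)]$. The number of vectors is
$$M=q^{D+1}\ge(\sqrt d/2)^{K/16},$$
which gives the stated bound. ∎

### A.5 Proof of Corollary 1

If $\kappa_d\to\infty$, then $K^2\log\kappa_d=d\log\kappa_d/\kappa_d^2=o(d)$. If $\kappa_d$ has a bounded subsequence, the first lower bound in (8) is exponential in $d$ along it.

Suppose that $K$ is bounded. Then $K^2\log\kappa_d=O(\log d)$. This is immediate when $\kappa_d\le\sqrt d$, and otherwise follows because $\log\kappa/\kappa^2$ is decreasing for $\kappa\ge2$. If instead $K\to\infty$ along a subsequence, then eventually $\kappa_d\le\sqrt d$ along it, and the second lower bound in (8) exceeds every fixed power of $d$. ∎
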